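\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\PP}{\boldsymbol{\Pi}^1_2}
\newcommand{\SG}{\boldsymbol{\Sigma}^1_2}

\begin{document}
\title{On the Existence of Optimal Controls under All Initial Data:
Borel Selection with One State Variable and $\PP$-Completeness with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
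\maketitle

\noindent{\bf Abstract.} Rozonoer conjectured that optimal controls exist
under all initial data exactly when the Bellman equation has an extended
solution, and Wu gave a counterexample. We ask whether some other concept of
solution would make the statement true. We treat finite horizon problems with
free endpoint, compact control domain, and standard Lipschitz and growth
conditions. With two or more state variables and $C^\infty$ data, existence
under all initial data is $\PP$-complete. Hence it is not equivalent to the
existence of any element of a Polish space that passes a Borel family of tests.
The same holds for a one-parameter family of polynomial problems with $23$
state variables. With one state variable, the initial data that have an optimal
control always form a Borel set, and optimal controls can be chosen on it in a
Borel way. This choice yields a criterion of the above kind.

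\section{Introduction}

Fix a nonempty compact set $U\subset\R^m$ and put $Z=\R^n\times[0,1)$. To each
initial datum $z=(x^0,\tau)\in Z$ we attach the following problem.

\vskip 2mm
\noindent{\bf OCP} {\it Among the measurable controls $u(\cdot)$ with values in
$U$, minimize
\begin{equation}
J(z;u(\cdot))=\int_\tau^1F(x(t),u(t),t)\,dt,
\end{equation}
where}
\begin{equation}
\dot x=f(x,u,t),\qquad x(\tau)=x^0 .
\end{equation}

No convexity is assumed. The following assumption is in force throughout.
\begin{description}
\item[(H)] The functions $f$ and $F$ are continuous, and locally Lipschitz in
$x$ uniformly in $(u,t)$. Moreover $\|f(x,u,t)\|\le M(1+\|x\|)$ for some $M>0$.
\end{description}
The value function $V(z)=\inf_{u(\cdot)}J(z;u(\cdot))$ is then continuous. The
{\it existence set} $E\subseteq Z$ consists of the initial data at which the
infimum is attained. We call {\bf OCP} {\it solvable} if $E=Z$.

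With $H(x,p,t)=\max_{u\in U}\{\langle p,f(x,u,t)\rangle-F(x,u,t)\}$, the
Hamilton-Jacobi-Bellman equation reads
\begin{equation}\label{HJB}
-v_\tau+H(x,-v_x,\tau)=0,\qquad v(x,1)=0 .
\end{equation}
Rozonoer \cite{R} calls a continuous $v$ with $v(\cdot,1)=0$ an {\it extended
solution} of (\ref{HJB}) if at every $(x,\tau)$ there is a $p$ with
\begin{equation}\label{ext}
-p\in\partial_+v_x(x,\tau),\qquad H(x,p,\tau)\in\partial_+v_\tau(x,\tau),
\end{equation}
where the two sets are the partial superdifferentials of $v$. Guided by the
linear-quadratic case \cite{R1}, he proposed the following.

\begin{hypothesis}
{\bf OCP} is solvable if and only if (\ref{HJB}) has an extended solution.
\end{hypothesis}

His other two hypotheses involve the condition that exactly one control
satisfies the maximum principle under each initial datum.

Wu \cite{Wu} refuted {\bf Hypothesis 1} by an unsolvable problem whose value
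function is a classical solution of (\ref{HJB}). He also recalls Rozonoer's
view that the concept of solution should be adapted until statements of this
kind hold. One example does not rule this out. We could impose further
pointwise conditions, or ask for auxiliary functions along with $v$, or add a
uniqueness condition for the maximum principle. The next definition covers all
such attempts, provided that the conditions are Borel.

A {\it family of problems} consists of data $(f_a,F_a)$ satisfying {\bf (H)},
with fixed $n$ and $U$. The parameter $a$ ranges over a Polish space $\cP$, and
$f_a$, $F_a$, $J_a$ are required to be jointly continuous in $a$ and their
arguments. Here controls are points of the Polish space $\cU=L^1([0,1];U)$. We
write $\Sol\subseteq\cP$ for the set of $a$ whose problem is solvable.

\begin{definition}\label{crit}
A criterion for a family is a condition on $a\in\cP$ of the form
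\begin{equation}
\text{there is a }y\in Y\text{ such that }(a,y,w)\in R\text{ for all }w\in W,
\end{equation}
where $Y$ and $W$ are Polish spaces and $R\subseteq\cP\times Y\times W$ is
Borel. It is exact if it holds precisely for $a\in\Sol$.
\end{definition}

In {\bf Hypothesis 1}, $y$ is the function $v$, $w$ is the point $(x,\tau)$, and
$R$ expresses (\ref{ext}). Our question is: {\it does an exact criterion exist
at all?} We prove that one exists for every family with $n=1$, and that for each
$n\ge2$ there is a family with $C^\infty$ data that has none.

The usual existence theorems give sufficient conditions, mostly through
convexity \cite{Ce}. Coron, Deng and Zhang \cite{CDZ} recently introduced a
Palais-Smale type condition for nonconvex problems, and showed that it is
sufficient but not necessary. For polynomial optimization in finite dimensions,
Ahmadi and Zhang \cite{AZ} showed that testing attainment is NP-hard. The
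closest results that we know belong to topology. Arc components of compact sets
in $\R^3$ can be non-Borel \cite{KS}, and Ajtai and Becker proved that
arc-connectedness of such sets is $\PP$-complete \cite[37.11]{K}. Debs and Saint
Raymond \cite{DS1,DS2} showed that neither happens in the plane. Our dichotomy
is modelled on this one, with graphs of trajectories in place of arcs. Those
theorems do not apply here, because optimality restricts the velocity of a
curve as well as its position.

The plan is as follows. In Section 2 we check that Rozonoer's conditions are
criteria. In Section 3 we take $n=1$. We show that $E$ is Borel and carries a
Borel selection of optimal controls, and that solvability needs to be checked
only at a dense set of initial times. In Section 4 we give two constructions
with $V\equiv0$. The first has $C^\infty$ data and any $n\ge2$. Its optimal
controls exist at every positive initial time, while at time $0$ they exist on a
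prescribed analytic set. The second is polynomial and autonomous, with $n=23$.
Each of them excludes an exact criterion, and gives a solvable problem without a
Borel selection. Section 5 contains the conclusions.

\section{On the concept of a criterion}

\subsection{Some Preparations}

Let $X$ and $X'$ be Polish spaces. A subset of $X$ is {\it analytic} if it is
the projection of a closed subset of $X\times\N^\N$, or equivalently of a
$G_\delta$ subset of $X\times[0,1]$. Complements of analytic sets are {\it
coanalytic}. Projections of coanalytic sets are called $\SG$, and their
complements are called $\PP$. Thus {\it the sets defined by criteria are
exactly the $\SG$ subsets of $\cP$}. For any fixed uncountable $X'$, the $\PP$
subsets of $X$ are the sets
\begin{equation}\label{forall}
\{a\in X\mid (a,x)\in A\text{ for all }x\in X'\},\qquad
A\subseteq X\times X'\text{ analytic}.
\end{equation}
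These four classes are closed under countable unions, countable intersections
and Borel preimages. We identify $\cC=\{0,1\}^\N$ with the Cantor set in
$[0,1]$. A $\PP$ set is {\it complete} if every $\PP$ subset of $\cC$ is a
continuous preimage of it.

We use the following theorems, numbered as in \cite{K}.
\begin{description}
\item[(D1)] (14.11, 14.12) A set that is both analytic and coanalytic is Borel.
A map with Borel domain and Borel graph is Borel.
\item[(D2)] (18.11) If $R\subseteq X\times X'$ is Borel, then the set of $x$
whose section $R_x$ has exactly one point is coanalytic.
\item[(D3)] (18.18) A Borel set $R\subseteq X\times X'$ with $\sigma$-compact
sections $R_x$ has a Borel projection to $X$ and a Borel selection.
\item[(D4)] (35.1) Coanalytic sets $Z_1,Z_2,\dots$ contain pairwise disjoint
coanalytic sets $Z_j'\subseteq Z_j$ with the same union.
\item[(D5)] (35.5) There are a coanalytic $D\subseteq\cC$, an analytic
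$S\subseteq\cC\times X$ and a coanalytic $S'\subseteq\cC\times X$ such that
$S_d=S'_d$ for $d\in D$, and these sections are exactly the Borel subsets of $X$.
\item[(D6)] (37.7) There is a $\PP$ subset of $\cC$ that is not $\SG$.
\end{description}

\subsection{Three criteria}

Fix a point $u_0\in U$.

\begin{proposition}\label{three}
For every family, each existence set $E_a$ is analytic and $\Sol$ is $\PP$.
Each of the following conditions is a criterion:
\begin{description}
\item[(a)] equation (\ref{HJB}) has an extended solution;
\item[(b)] under each initial datum exactly one control satisfies the maximum
principle (here $\partial_xf_a$ and $\partial_xF_a$ are assumed to exist and to
be jointly continuous);
\item[(c)] there is a Borel map $Z\to\cU$ that assigns an optimal control to
each initial datum.
\end{description}
\end{proposition}

\begin{proof}
Since $J$ is continuous, the set of $(a,z,u)$ with $J_a(z;u)\le J_a(z;u')$ for
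all $u'\in\cU$ is closed. This gives the first sentence.

(a) Take $Y=C(\R^n\times[0,1])$. The set of $(a,v,x,\tau,p)$ satisfying
(\ref{ext}) and $v(x,1)=0$ is Borel. Its sections in $p$ are closed, because
superdifferentials are closed. By {\bf (D3)}, the existence of $p$ is a Borel
condition on $(a,v,x,\tau)$.

(b) Require $u=u_0$ on $[0,\tau)$. The state $x(\cdot)$ and the costate
$p(\cdot)$ depend continuously on $(a,z,u)$. The maximum condition says that
$\int_\tau^1(H-\langle p,f\rangle+F)\,dt=0$, so it is closed. By {\bf (D2)},
condition (b) is coanalytic.

(c) Choose a Borel injection $\cU\to\cC$ with a Borel left inverse $\iota$.
Borel maps $Z\to\cC$ correspond to Borel subsets of $X=Z\times\N$. Take $D,S,S'$
from {\bf (D5)}. Then (c) says that there is a $d\in D$ with the following
property, for all $z\in Z$ and $\alpha\in\cC$: if $(z,i)\in S_d$ whenever
$\alpha_i=1$, and $(z,i)\notin S'_d$ whenever $\alpha_i=0$, then $\iota(\alpha)$
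is optimal at $z$. The premise is analytic and the conclusion is Borel. So the
condition on $(a,d)$ is coanalytic, and (c) is $\SG$.
\end{proof}

\section{On problems with one state variable}

In this section $n=1$. Uniform limits of optimal trajectories need not be
optimal trajectories, so we cannot simply select the highest one. Instead we use
crossings to reduce the choice to countably many fixed trajectories.

\subsection{Some Preparations}

Let $\cS$ be the set of all optimal trajectories
$\gamma:[\tau_\gamma,1]\to\R$, where $\tau_\gamma\in[0,1)$. We say that $\gamma$
{\it starts at} $(\gamma(\tau_\gamma),\tau_\gamma)$.

The function $L(x,v,t)=\min\{F(x,u,t)\mid u\in U,\ f(x,u,t)=v\}$, with
$\min\emptyset=+\infty$, is lower semicontinuous. By {\bf (D3)} it has a Borel
minimizer $\mu(x,v,t)$ wherever it is finite. Each $\gamma\in\cS$ is generated
by the optimal control
\begin{equation}\label{normal}
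u=u_0\ \text{ on }[0,\tau_\gamma),\qquad
u(t)=\mu(\gamma(t),\dot\gamma(t),t)\ \text{ a.e. on }[\tau_\gamma,1].
\end{equation}
We identify $\cS$ with the set of optimal pairs $(z,u)\in Z\times\cU$ that
satisfy (\ref{normal}). This set is Borel by Fubini's theorem, since limits of
averages give a jointly Borel version of $(u,t)\mapsto u(t)$. The value
$\gamma(t)$ depends continuously on $(z,u,t)$.

\begin{lemma}\label{bellman}
{\bf (a)} If $\gamma,\delta\in\cS$ and $\gamma(t)=\delta(t)$, then the curve
that follows $\gamma$ up to time $t$ and then switches to $\delta$ is in $\cS$.

{\bf (b)} If $\gamma$ is continuous on $[\tau,1]$ and $\gamma|_{[t,1]}\in\cS$
for all $t\in(\tau,1)$, then $\gamma\in\cS$.
\end{lemma}

\begin{proof}
Tails of optimal trajectories are optimal, so the two tails in (a) have the same
cost. In (b), the control $\mu(\gamma,\dot\gamma,t)$ generates every tail of
$\gamma$, and hence $\gamma$. Its cost is
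$\lim_{t\downarrow\tau}V(\gamma(t),t)=V(\gamma(\tau),\tau)$.
\end{proof}

Let $\cD\subseteq\cS$ be countable. A {\it node} is a point $g=(\delta(s),s)$
with $\delta\in\cD$ and $s\in(\tau_\delta,1]$ rational. We write $s_g$ for its
time. A {\it window} is a subset of $\cS$ defined by finitely many conditions,
possibly none, of the form
\begin{equation}
\tau_\gamma<s\quad\text{and}\quad\gamma(s)\in I .
\end{equation}
Here $s\in(0,1]$ is rational, and $I$ is either an open half-line with rational
endpoint, or a point $\{\xi\}$ such that $(\xi,s)$ is a node. There are
countably many windows. Each is Borel and is closed under the switching of
Lemma \ref{bellman}(a).

The {\it lower envelope} of a window $\cW$ is
\begin{equation}
\ell_\cW(t)=\inf\{\gamma(t)\mid\gamma\in\cW,\ \tau_\gamma\le t\}.
\end{equation}
We say that $\delta\in\cW$ is {\it $\cW$-below} $z=(x,\tau)$ if
\begin{equation}\label{below}
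\big[\tau_\delta\le\tau\text{ and }\delta(\tau)\le x\big]\quad\text{or}\quad
\big[\tau_\delta>\tau\text{ and }\delta(\tau_\delta)=\ell_\cW(\tau_\delta)\big].
\end{equation}
The {\it upper envelope} and {\it $\cW$-above} are defined symmetrically. For
fixed $\cW$ and $\delta$, (\ref{below}) is a Borel condition on $z$. It implies
that $\delta\le\beta$ at time $\max(\tau,\tau_\delta)$ for every $\beta\in\cW$
starting at $z$. The intermediate value theorem and switching now give the
following property, and its mirror image.
\begin{description}
\item[(X)] Let $\delta$ be $\cW$-below $z$, and let $\beta\in\cW$ start at $z$.
If $\beta(s)\le\delta(s)$ for some $s\ge\max(\tau,\tau_\delta)$, then some
member of $\cW$ starts at $z$ and equals $\delta$ on $[s,1]$.
\end{description}

\begin{definition}
A point $z$ is flanked in a window $\cW$ if some member of $\cW$ starts at $z$
and the following holds. Whenever a window $\cW'\subseteq\cW$ has a member
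starting at $z$, the set $\cD\cap\cW'$ has a member $\cW$-below $z$ and a member
$\cW$-above $z$.
\end{definition}

\begin{lemma}\label{flank}
The countable set $\cD$ can be chosen so that every $z\in E$ is flanked in some
window.
\end{lemma}

\begin{proof}
We require the following two properties, together with their mirror images.
\begin{description}
\item[(i)] If $\cW$ is a window, $t<1$ and $\ell_\cW(t)<x$, then some
$\delta\in\cD\cap\cW$ has $\tau_\delta\le t$ and $\delta(t)<x$.
\item[(ii)] Let $\cW'\subseteq\cW$ be windows, and let $\mathcal G$ consist of
the $\gamma\in\cW'$ with $\gamma(\tau_\gamma)=\ell_\cW(\tau_\gamma)$. For each
$\gamma\in\mathcal G$ there are $\delta,\delta'\in\cD\cap\mathcal G$ with
$\tau_{\delta'}\le\tau_\gamma\le\tau_\delta$.
\end{description}
For a given window, countably many trajectories suffice for (i). Indeed, for
rational $q$, the set $\{t<1\mid\ell_\cW(t)<q\}$ is a union of intervals
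$[t,t')$, on each of which one member of $\cW$ is defined and less than $q$.
Any union of intervals of the form $[t,t')$ is the union of countably many of
them. For a given pair of windows, countably many trajectories suffice for
(ii), since every set of reals has a countable subset that is cofinal and
coinitial in it.

Start with $\cD_0=\emptyset$. Obtain $\cD_{k+1}$ from $\cD_k$ by adding these
trajectories for all the windows of $\cD_k$. Every window of
$\cD=\bigcup_k\cD_k$ occurs at a finite stage, so $\cD$ satisfies (i) and (ii).

Let $z=(x,\tau)\in E$. Suppose first that $x$ lies strictly between the
envelopes at time $\tau$ of every window having a member that starts at $z$.
Then $z$ is flanked in $\cS$ by (i).

Otherwise, by symmetry, $x=\ell_\cW(\tau)$ for some such window $\cW$. Let
$\cW'\subseteq\cW$ be a window, let $\gamma\in\cW'$ start at $z$, and take
$\delta,\delta'$ from (ii). Since $\delta'(\tau)\ge\ell_\cW(\tau)=x$, the
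trajectory $\delta'$ is $\cW$-above $z$. The trajectory $\delta$ either starts
at $z$ or satisfies the second alternative of (\ref{below}), so it is
$\cW$-below $z$. Thus $z$ is flanked in $\cW$.
\end{proof}

\begin{lemma}\label{canon}
For each window $\cW$ there is a Borel set $\cW^*\subseteq\cW$ such that exactly
one member of $\cW^*$ starts at each point that is flanked in $\cW$.
\end{lemma}

\begin{proof}
{\it Step 1: definition of $\cW^*$.} For a node $g$, let $\cW[g]$ be the window
of those $\gamma\in\cW$ that have $\tau_\gamma<s_g$ and pass through $g$. Write
$g'\to g$ if $s_{g'}\le s_g$ and $\cW[g']\cap\cW[g]\ne\emptyset$. In that case
fix a member $\lambda_{g',g}$ of the intersection. Fix also an enumeration of
the nodes.

For $z=(x,\tau)\in Z$, let $N(z)$ be the set of nodes $g$ with $s_g>\tau$ such
that $\cD\cap\cW[g]$ has a member $\cW$-below $z$ and a member $\cW$-above $z$.
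Put
\begin{equation}
\theta(z)=\inf\{s_g\mid g\in N(z)\},
\end{equation}
with $\theta(z)=1$ if $N(z)=\emptyset$. Let $g_1$ be the first node in $N(z)$.
Given $g_k$, let $g_{k+1}$ be the first $g\in N(z)$ with $g\to g_k$ and
$s_g<\theta(z)+1/k$, if there is one. Write $s_k=s_{g_k}$. All these objects are
Borel functions of $z$, defined on Borel sets.

A trajectory $\gamma\in\cW$ starting at $z$ is put in $\cW^*$ if
$N(z)=\emptyset$, or if all the $g_k$ are defined and
\begin{equation}\label{follow}
\gamma=\lambda_{g_1,g_1}\text{ on }[s_1,1],\qquad
\gamma=\lambda_{g_{k+1},g_k}\text{ on }[s_{k+1},s_k]\quad(k\ge1).
\end{equation}
This is a Borel condition on $\gamma$.

From now on $z$ is flanked in $\cW$, and $\theta=\theta(z)$. Let $\cW_z$ be the
nonempty set of members of $\cW$ that start at $z$.

{\it Step 2: a node $g$ is in $N(z)$ if and only if
$\cW_z\cap\cW[g]\ne\emptyset$.} The ``if'' part holds because $z$ is flanked.
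Conversely, let $g=(\xi,s)\in N(z)$ and take any $\beta\in\cW_z$. If
$\beta(s)\le\xi$, apply {\bf (X)} to the member of $\cD\cap\cW[g]$ below $z$.
Otherwise use the member above $z$.

{\it Step 3.} Let $s\in(\tau,1]$ be rational. Let $\cW'$ be either $\cW$, or
$\cW[g]$ with $s_g\ge s$. We claim that {\it if $\beta\in\cW_z$,
$\gamma\in\cW_z\cap\cW'$ and $\beta(s)\ne\gamma(s)$, then some member of
$\cW_z\cap\cW'$ passes through a node at time $s$}.

By symmetry assume that $\beta(s)<q<\gamma(s)$ with $q$ rational. Add to $\cW'$
the condition of being greater than $q$ at time $s$. The resulting window
contains $\gamma$, so it contains some $\delta\in\cD$ that is $\cW$-below $z$.
By {\bf (X)}, a member of $\cW_z$ equals $\delta$ on $[s,1]$. It lies in $\cW'$
and passes through the node $(\delta(s),s)$.

{\it Step 4: uniqueness.} By Steps 2 and 3, the members of $\cW_z$ agree at
every rational time in $(\tau,\theta)$. Hence
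\begin{equation}\label{agree}
\text{all members of }\cW_z\text{ coincide on }[\tau,\theta].
\end{equation}
If $N(z)=\emptyset$, this finishes the proof. Suppose that $N(z)\ne\emptyset$.
If all the $g_k$ are defined, then $s_k$ is nonincreasing and tends to $\theta$,
so (\ref{follow}) determines $\gamma$ on $(\theta,1]$. Thus at most one member
of $\cW^*$ starts at $z$.

{\it Step 5: existence.} We first show that $g_{k+1}$ exists when $g_k$ does. If
$s_k<\theta+1/k$, then $g_k$ itself is a candidate. Otherwise take $g'\in N(z)$
with $s=s_{g'}<\theta+1/k$. By Step 2 there are $\beta,\gamma\in\cW_z$ passing
through $g'$ and $g_k$ respectively. If $\beta(s)=\gamma(s)$, then $g'$ is a
candidate. If not, Step 3 with $\cW'=\cW[g_k]$ provides one.

For each $k$ take a member of $\cW_z$ through $g_k$. Switch it at the times
$s_k,\dots,s_1$ to the pieces in (\ref{follow}), and call the result
$\gamma_k\in\cW_z$. These curves have a common Lipschitz constant by {\bf (H)}.
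They coincide on $[\tau,\theta]$ by (\ref{agree}), and for each $t>\theta$ they
eventually coincide on $[t,1]$. So they converge to a continuous curve $\gamma$
that satisfies (\ref{follow}), and for each $t$ we have $\gamma(t)=\gamma_k(t)$
for large $k$.

If $\theta=1$, then $\gamma=\gamma_1$. Otherwise $\gamma|_{[\theta,1]}\in\cS$ by
Lemma \ref{bellman}(b), and then $\gamma\in\cS$ by Lemma \ref{bellman}(a).
Finally $\gamma\in\cW$, since the conditions defining $\cW$ involve finitely
many times. Thus $\gamma\in\cW^*$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{one}
Assume {\bf (H)} and $n=1$. Then the existence set $E$ is Borel, and there is a
Borel map $E\to\cU$ that assigns an optimal control to each $z\in E$.
\end{theorem}

\begin{proof}
Take $\cD$ from Lemma \ref{flank} and list its windows as $\cW_1,\cW_2,\dots$.
Let $Z_j$ be the set of points at which exactly one member of $\cW_j^*$ starts.
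It is coanalytic by {\bf (D2)}, and $E=\bigcup_jZ_j$ by Lemmas \ref{flank} and
\ref{canon}. Since $E$ is also analytic, it is Borel by {\bf (D1)}.

Take $Z_j'\subseteq Z_j$ from {\bf (D4)}. Both $Z_j'$ and $E\setminus Z_j'$ are
coanalytic, so $Z_j'$ is Borel. Assign to $z\in Z_j'$ the control (\ref{normal})
of the member of $\cW_j^*$ that starts at $z$. This map has a Borel graph, and
so it is Borel.
\end{proof}

\begin{corollary}
For every family of problems with $n=1$, condition (c) of Proposition
\ref{three} is an exact criterion.
\end{corollary}

The order of the real line also prevents a failure of existence at an isolated
initial time. The proof uses a known device for obtaining monotone selections
from a well-ordering; compare \cite{Ku}.

\begin{theorem}\label{time}
Assume {\bf (H)} and $n=1$. Let $1>t_1>t_2>\cdots$ tend to $\tau\ge0$. If
$\R\times\{t_k\}\subseteq E$ for all $k$, then $\R\times\{\tau\}\subseteq E$. In
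particular, {\bf OCP} is solvable as soon as $\R\times\{t\}\subseteq E$ for a
dense set of times $t$.
\end{theorem}

\begin{proof}
Fix a well-ordering of $\R$. Among the values at time $t_k$ of the optimal
trajectories from $(y,t_{k+1})$, let $\phi_k(y)$ be the first. The map $\phi_k$
is nondecreasing in the usual order. Indeed, if $y<y'$ and
$\phi_k(y)>\phi_k(y')$, the corresponding trajectories cross. By switching, both
values are then available from both points. Each would precede the other in the
well-ordering, which is impossible.

Fix $x\in\R$. Let $x^\pm$ solve $\dot x^\pm=\pm M(1+|x^\pm|)$ with
$x^\pm(\tau)=x$, and put $I_k=[x^-(t_k),x^+(t_k)]$. Then
$\phi_k(I_{k+1})\subseteq I_k$. So $(y_k)_k\mapsto(\phi_k(y_{k+1}))_k$ is an
order preserving map of the complete lattice $\prod_kI_k$ into itself. By
Tarski's theorem \cite{T}, such a map has a fixed point $(y_k)$.

Join $(y_{k+1},t_{k+1})$ to $(y_k,t_k)$ along an optimal trajectory for each
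$k$, and continue optimally after $t_1$. The resulting curve tends to $x$ as
$t\downarrow\tau$, and it is optimal by Lemma \ref{bellman}.
\end{proof}

\section{On problems with several state variables}

Both constructions rest on the following observation.

\begin{lemma}\label{zero}
Assume {\bf (H)}, and let $\min_{u\in U}F(x,u,t)=0$ for all $(x,t)$. Then
$V\equiv0$, and this is a classical and an extended solution of (\ref{HJB}). A
control is optimal if and only if $F=0$ almost everywhere along it.
\end{lemma}

\begin{proof}
Divide $[\tau,1]$ into short intervals. On each one use a constant control for
which $F$ vanishes at the left endpoint. By uniform continuity on compact sets,
the cost tends to $0$ with the mesh. The rest follows from $F\ge0$ and
$H(x,0,t)=0$.
\end{proof}

\subsection{The first example: smooth data}

Let $n\ge2$, $U=[-2,2]^n$ and $f(x,u,t)=u$. By a {\it field} we mean a
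multifunction $K(x,t)\subseteq U$ with nonempty values and closed graph. Its
solutions are the Lipschitz curves with $\dot x\in K(x,t)$ almost everywhere.

As in the topological examples cited in Section 1, we draw a tree by disjoint
arcs. The difficulty is that a field must also be defined at the limit points
of these arcs. Solutions must start there, without creating new branches. The
next lemma takes care of this.

Call the intervals $i+(2^{-j-1},2^{-j})$, with $i\in\mathbb Z$ and $j\ge0$, {\it
lanes}. The complement $\Gamma$ of their union is closed and countable, and each
point of $\Gamma$ is the right endpoint of a lane. For $k\ge0$ put
$h_k=2^{-k-2}$. A {\it $k$-cell} is a product of $n$ lanes, scaled by $h_k$. A
{\it $k$-cube} is a closed cube of the grid $h_k\mathbb Z^n$, and it contains
infinitely many $k$-cells. Let $D_k$ be the set of centres of $k$-cells. Its
points are isolated in it, and its closure $\overline D_k$ is countable.

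\begin{lemma}\label{sieve}
There is a field on $\R^n\times[2h_k,3h_k]$ with the following properties.
From every point there is a solution up to time $3h_k$. Every solution on the
whole interval ends in $D_k$. If it starts in a $k$-cell, it ends at the centre
of that cell.
\end{lemma}

\begin{proof}
By scaling and taking products, it suffices to treat one coordinate $y$,
unscaled lanes, and the time interval $[0,1]$. For each lane $I$ choose a
continuous piecewise linear $\rho_I:[0,1]\to I$ with slopes $\pm1$ that ends at
the midpoint of $I$. Put
\begin{equation}
K(y,t)=\begin{cases}
\{2\},&y\text{ lies in a lane }I\text{ and }y<\rho_I(t),\\
\{-2\},&y\text{ lies in a lane }I\text{ and }y>\rho_I(t),\\
\{\pm1,\pm2\},&\text{otherwise}.
\end{cases}
\end{equation}
The first two cases occur on open sets, so the graph is closed.

A solution that is in $I$ at some time moves towards $\rho_I$, and the distance
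decreases at rate at least $1$ while it is positive. So the solution stays in
$I$, meets $\rho_I$ within time $1/2$, and follows it afterwards. This motion
also gives a solution from every point of a lane. From a point of $\Gamma$ we
enter the lane on its left with velocity $-2$.

No solution remains in $\Gamma$ throughout $[0,1/2]$, since it would be constant
and the velocity $0$ is never allowed. So every solution on $[0,1]$ ends at a
midpoint.
\end{proof}

\begin{lemma}\label{transport}
Let $k\ge1$. Assign to each $k$-cell $c$ a $(k-1)$-cell $\pi(c)$ in the same
$(k-1)$-cube. Then there is a field on $\R^n\times[3h_k,4h_k]$ with the
following properties. From every point there is a solution up to time $4h_k$.
Every solution that starts at the centre of $c$ at time $3h_k$ ends in $\pi(c)$.
\end{lemma}

\begin{proof}
Write $[p,q]$ for the segment from $(p,3h_k)$ to $(q,4h_k)$. If $p\ne p'$, then
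$[p,q]$ can meet $[p',q']$ only when $q$ lies on the line $q'+\R(p-p')$.

List the $k$-cells as $c_1,c_2,\dots$, with centres $p_i$. Choose successively
$q_i\in\pi(c_i)$, within $1/i$ of the centre of $\pi(c_i)$, so that $[p_i,q_i]$
misses
\[
[p_j,q_j]\quad(j<i)\qquad\text{and}\qquad
[p',q']\quad(p'\in\overline D_k\setminus\{p_i\},\ q'\in\overline D_{k-1}).
\]
This excludes countably many lines, so it is possible because $n\ge2$. Let
$\gamma_i$ be the motion along $[p_i,q_i]$. Its velocity lies in $U$, since a
$(k-1)$-cube has side $2h_k$.

We claim that $d_i=\inf_{j\ne i}\min_t\|\gamma_i(t)-\gamma_j(t)\|$ is positive.
If not, then along some sequence $j\to\infty$ the segments $[p_j,q_j]$ converge
to a segment $[p',q']$ that meets $[p_i,q_i]$. Here $q'\in\overline D_{k-1}$ and
$p'\in\overline D_k$, and $p'\ne p_i$ because $p_i$ is isolated. This
contradicts the choice of $q_i$.

The open tubes $\|x-\gamma_i(t)\|<d_i/2$ are pairwise disjoint. Put
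$K=\{\dot\gamma_i\}$ in the $i$-th tube, and $K=U$ outside the tubes. The graph
is closed, and $\gamma_i$ is the only solution from $(p_i,3h_k)$. Finally, a
bounded multifunction with closed graph and nonempty convex values has a
solution from every point \cite[Ch.~2, \S1]{AC}.
\end{proof}

\begin{theorem}\label{smooth}
Let $n\ge2$, $U=[-2,2]^n$ and $f=u$, and let $A\subseteq\cC\times\R^n$ be
analytic. There is a $C^\infty$ function $F(a,x,u,t)\ge0$ on $\R^{2n+2}$ such
that, for every $a\in\cC$, the problem with integrand $F(a,\cdot)$ has
$V\equiv0$ and
\begin{equation}\label{Ea}
E_a=\{(x,0)\mid(a,x)\in A\}\cup\big(\R^n\times(0,1)\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ be the projection of a closed set
$C\subseteq\cC\times\R^n\times\N^\N$, where $\N=\{0,1,\dots\}$. Write $\sigma|k$
for the first $k$ terms of a sequence $\sigma$.

In each $k$-cube $Q$, label the $k$-cells bijectively by the {\it words}
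$s\in\N^k$ together with the {\it numbers} $j\in\N$. Words and numbers are
regarded as different labels. Fix $a\in\cC$. Call a cell $(Q,s)$ with a word
label {\it alive} if there is a point $(a',x,\sigma)\in C$ with $a'|k=a|k$,
$x\in Q$ and $\sigma|k=s$. For $k\ge1$ let $\widehat Q$ be the $(k-1)$-cube
containing $Q$, and put
\begin{equation}
\pi(Q,s)=\begin{cases}(\widehat Q,s|(k-1)),&(Q,s)\text{ alive},\\
(\widehat Q,0),&\text{otherwise},\end{cases}
\qquad\pi(Q,j)=(\widehat Q,j+1).
\end{equation}
The image of an alive cell is alive.

Since $4h_k=2h_{k-1}$, the time intervals in the two lemmas fit together. Define
$K_a$ by Lemma \ref{sieve} on $(2h_k,3h_k)$ for $k\ge0$, and by Lemma
\ref{transport} on $(3h_k,4h_k)$ for $k\ge1$. At all other times of $[0,1]$,
including $t=0$, put $K_a=U$.

The choices can be made so that, for $t\ge2h_k$, the field depends only on
$a|k$. Then $\{(a,x,u,t)\mid u\in K_a(x,t)\}$ is closed in $\R^{2n+2}$. Like
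every closed set, it is the zero set of a nonnegative $C^\infty$ function $F$.
By Lemma \ref{zero}, $V\equiv0$ and the optimal trajectories are the solutions
of $K_a$. A solution exists from every $(x,\tau)$ with $\tau>0$, since only
finitely many of the intervals remain.

Consider a solution from $(x,0)$. At time $3h_k$ it is at the centre of a
$k$-cell $c_k$, and the two lemmas give
\begin{equation}\label{chain}
\pi(c_{k+1})=c_k\qquad(k\ge0).
\end{equation}
The $k$-cubes $Q_k\supset c_k$ are nested and shrink to $x$. Conversely, every
sequence satisfying (\ref{chain}) gives a solution from $(x,0)$, where
$\{x\}=\bigcap_kQ_k$.

In such a sequence, a cell with a word label is the image of an alive cell, so
it is alive. Therefore no $c_k$ has the number label $0$. No $c_k$ has a number
label $j>0$ either, for then $c_{k+j}$ would have the label $0$. Hence
$c_k=(Q_k,\sigma|k)$ for some $\sigma\in\N^\N$, and all these cells are alive.
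Since $C$ is closed, $(a,x,\sigma)\in C$.

Conversely, if $(a,x,\sigma)\in C$, choose nested $k$-cubes $Q_k\ni x$. Then
$c_k=(Q_k,\sigma|k)$ satisfies (\ref{chain}). This proves (\ref{Ea}).
\end{proof}

\noindent{\bf Remark 4.1.}\quad Take $A=\cC\times A_0$. Together with
Proposition \ref{three}, the theorem shows that for $n\ge2$ the possible sets
$\{x\mid(x,0)\in E\}$ are exactly the analytic sets $A_0\subseteq\R^n$. A
non-Borel $A_0$ shows that Theorem \ref{one} fails for $n\ge2$. The choice
$A_0=\emptyset$ does the same for Theorem \ref{time}.

\subsection{The second example: polynomial data}

The first example uses the fact that smooth functions have arbitrary closed zero
sets. With more state variables we can do without it. We borrow two ideas from
analog computation: reading a tape stored in the digits of a real number
\cite{M}, and performing infinitely many steps in finite time by scaling
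\cite{AM}.

\begin{theorem}\label{poly}
Let $B\subseteq[0,1]$ be a $\PP$ set. There are an integer $m\ge22$ and a real
polynomial $F(a,x,y,u)\ge0$ with the following property. For $a\in[0,1]$,
consider the autonomous problem with integrand $F(a,\cdot)$, state
$(x,y)\in\R\times\R^{22}$, and
\begin{equation}
\dot x=0,\qquad\dot y=(u_1,\dots,u_{22}),\qquad u\in U=[-2,2]^m .
\end{equation}
It has $V\equiv0$, and it is solvable if and only if $a\in B$.
\end{theorem}

\begin{proof}
{\it Step 1: a tape.} Write $B$ in the form (\ref{forall}), with a nonempty
analytic $A\subseteq[0,1]^2$. Then $A$ is the projection of $\bigcap_kO_k$, for
a decreasing sequence of relatively open sets $O_k\subseteq[0,1]^3$. The maximal
closed dyadic cubes contained in $O_k$ cover $O_k$, and each point lies in at
most $8$ of them. List these cubes for all $k$, keeping repetitions, as
$Q_1,Q_2,\dots$. Then
\begin{equation}\label{limsup}
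(a,x)\in A\iff\text{for some }\beta,\ (a,x,\beta)\in Q_i
\text{ for infinitely many }i.
\end{equation}

Each $Q_i$ has an address $W_i=e_1\cdots e_l$, with letters $e_j\in\{0,1\}^3$. A
point $v\in[0,1]^3$ lies in $Q_i$ exactly when the successive maps
$v\mapsto2v-e_j$ keep it in $[0,1]^3$. Form the infinite word
$\omega_1\omega_2\cdots=\#W_1\#W_2\#\cdots$. Number the nine symbols by
$\nu(\omega)\in\{0,\dots,8\}$, and put
$b=\sum_{j\ge1}2\nu(\omega_j)18^{-j}\in[0,1]$.

Say that $h$ {\it shows} a symbol $\omega$ if $18h-2\nu(\omega)\in[0,1]$. To
{\it read} $\omega$ means that $h$ shows $\omega$ and is replaced by
$18h-2\nu(\omega)$. Starting from $h=b$, exactly one symbol can be read at each
step, and these symbols are $\omega_1,\omega_2,\dots$ in order.

{\it Step 2: a piecewise linear relation.} A configuration is a point
\[
\xi=(\kappa,h,d,\varepsilon,r,\beta,v)\in[0,1]^6\times[0,1]^3 .
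\]
For $(a,x)\in[0,1]^2$, let $S_{a,x}$ be the set of pairs of configurations
$(\xi,\xi')$ related by one of the following moves. Coordinates that are not
mentioned stay unchanged.
\begin{description}
\item[Skip:] $\kappa=\kappa'=0$, any symbol is read, $d'=d/2$, $r'=2r$.
\item[Open:] $\kappa=0$, $\kappa'=1$, $d\le\varepsilon$, the symbol $\#$ is read,
$v'=(a,x,\beta)$, $r'=2r$.
\item[Test:] $\kappa=\kappa'=1$, a letter $e$ is read, $v'=2v-e$, $r'=2r$.
\item[Close:] $\kappa=1$, $\kappa'=0$, $h$ shows $\#$, $h'=b$, $d'=1$,
$\varepsilon'=\varepsilon/2$, $r'$ is arbitrary.
\end{description}
A {\it run} is an infinite sequence of configurations, all with $r>0$, whose
consecutive pairs lie in $S_{a,x}$. No initial condition is imposed. We claim
that a run exists if and only if $(a,x)\in A$.

Since $r$ cannot double forever, a run contains infinitely many Close moves, and
so $\varepsilon\to0$. Between two consecutive ones, it starts from $h=b$, skips
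$j$ symbols with $2^{-j}\le\varepsilon$, and verifies that $(a,x,\beta)\in Q_i$
for the next address $W_i$. Since $j\to\infty$ and $\beta$ is constant,
(\ref{limsup}) gives $(a,x)\in A$.

Conversely, take $\beta$ from (\ref{limsup}), and start with $\kappa=0$, $h=b$,
$d=\varepsilon=1$. For each round choose a cube $Q_i\ni(a,x,\beta)$ far enough
along the tape. Begin the round with $r>0$ so small that it does not exceed $1$
before the next Close move. This gives a run.

{\it Step 3: continuous time.} Let
$\eta=(\xi,\xi',c,w)\in\R^9\times\R^9\times\R^2\times\R$. Let
$\Sigma_1,\dots,\Sigma_4$ be the consecutive closed sides of the unit square,
with positively oriented unit tangents $\mathbf t_i$. Let $G_{a,x}$ be the set of
pairs $(\eta,\dot\eta)\in[-1,1]^{42}$ such that, for some $i$, we have
$c\in\Sigma_i$, $\dot c=\mathbf t_i$, and
\begin{equation}
\begin{array}{ll}
i=1:&\dot\xi=0;\\
i=2:&\dot\xi=\dot\xi'=0,\quad(\xi,\xi')\in S_{a,x},\quad|w|\le r(\xi),\quad|\dot w|=1;\\
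i=3:&\dot\xi'=0;\\
i=4:&\dot\xi=\dot\xi'=0,\quad\xi=\xi'.
\end{array}
\end{equation}
This set is compact and semialgebraic, jointly with $(a,x)\in[0,1]^2$. Call a
Lipschitz curve $\eta$ on $[0,\infty)$ an {\it orbit} if
$(\eta,\dot\eta)\in G_{a,x}$ almost everywhere.

Along an orbit, $c$ goes round the square at unit speed. On $\Sigma_2$ the pair
$(\xi,\xi')$ is constant and lies in $S_{a,x}$. Moreover $r(\xi)>0$ there,
since otherwise $w\equiv0$ would contradict $|\dot w|=1$. The conditions on the
other three sides make $\xi'$ the next value of $\xi$. So an orbit gives a run.

Conversely, a run gives an orbit. Move $\xi'$ linearly on $\Sigma_1$, move $\xi$
linearly on $\Sigma_3$, and let $w$ make a small zigzag from $0$ to $0$ on
$\Sigma_2$. Thus an orbit exists if and only if $(a,x)\in A$.

{\it Step 4: scaling.} Let $\hat x$ be the point of $[0,1]$ nearest to $x$. Let
$K$ be the closure of the set of
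$(a,x,y,\dot y)\in[0,1]\times\R\times\R^{22}\times\R^{22}$ that satisfy one of
\begin{eqnarray}
&&y\ne0,\quad\dot y=-y/\|y\|;\label{in}\\
&&y=\rho(1,\eta),\quad\dot y=(1,\eta-\zeta),\quad\text{with }\rho>0,\
(\eta,\zeta)\in G_{a,\hat x}.\label{out}
\end{eqnarray}
The closure adds only points with $y=0$. At every $(a,x,y)$ some velocity is
allowed. All allowed velocities lie in $[-2,2]^{22}$ and have norm at least $1$.

Suppose that $(a,\hat x)\in A$, and let $\eta$ be an orbit. Then
$y(t)=t(1,\eta(-\ln t))$, $0<t\le1$, satisfies (\ref{out}) and issues from
$y=0$. Any other initial point first moves towards $0$ by (\ref{in}), and
follows a time shift of this curve if it arrives. So solutions of $K$ exist for
this $x$, from every $y$ and every initial time.

Conversely, suppose that a solution starts at $y=0$. It is not constant, so
there are $t_0<t_1$ with $y(t_0)=0$ and $y\ne0$ on $(t_0,t_1]$. Outside the
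closed cone $\{\rho(1,\eta)\mid\rho\ge0,\ \eta\in[-1,1]^{21}\}$ only (\ref{in})
applies, and it preserves $y/\|y\|$. If $y$ were outside the cone at one time of
$(t_0,t_1]$, it would therefore be outside at all these times. Then $\|y\|$
would decrease on $(t_0,t_1]$, which is impossible.

So $y=\rho(1,\eta)$ with $\rho>0$ on $(t_0,t_1]$. Let $\chi$ be the indicator of
the times at which (\ref{out}) holds. Almost everywhere, $\dot\rho\le\chi$.
Also $\dot\eta=-\zeta/\rho$ where $\chi=1$, and $\dot\eta=0$ where $\chi=0$.
Hence
\begin{equation}
\sigma(t):=\int_t^{t_1}\frac{\chi}{\rho}\,ds\ \ge\
\ln\frac{\rho(t_1)}{\rho(t)}\to\infty\qquad\text{as }t\downarrow t_0,
\end{equation}
and $\eta=\tilde\eta\circ\sigma$ for a Lipschitz curve $\tilde\eta$ on
$[0,\infty)$. The map $\sigma$ sends null sets, and the set $\{\chi=0\}$, to
null sets. The chain rule therefore shows that $\tilde\eta$ is an orbit. Thus
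$(a,\hat x)\in A$.

{\it Step 5: the polynomial.} The set $K$ is closed, and it is semialgebraic by
the Tarski-Seidenberg theorem. By \cite[Theorem 2.7.2]{BCR}, such a set has the
form $\bigcup_i\bigcap_j\{g_{ij}\ge0\}$, with finitely many polynomials
$g_{ij}$. Put $P=1+\sum_{i,j}g_{ij}^2$, so that $g_{ij}\le P$. Introduce
additional controls $\lambda_{ij}\in[-2,2]$, and define
\begin{equation}
F=\prod_i\sum_j\big(g_{ij}-\lambda_{ij}^2P\big)^2 .
\end{equation}
If $F=0$, the point $(a,x,y,\dot y)$ lies in $K$. On $K$, the continuous choice
$\lambda_{ij}=(\max(g_{ij},0)/P)^{1/2}$ gives $F=0$. By Lemma \ref{zero},
$V\equiv0$ and the optimal trajectories are the solutions of $K$. By Step 4, the
problem is solvable exactly when $(a,x)\in A$ for all $x\in[0,1]$, that is, when
$a\in B$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{main}
Let $n\ge2$, $U=[-2,2]^n$ and $f=u$. For the family of all integrands
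$F\in C^\infty(\R^{2n+1})$ with $\min_{u\in U}F(x,u,t)=0$ on $\R^n\times[0,1]$,
the following hold.
\begin{description}
\item[(a)] The set $\Sol$ is $\PP$-complete.
\item[(b)] There is no exact criterion.
\item[(c)] Some problem in the family is solvable, but no Borel map $Z\to\cU$
assigns an optimal control to each initial datum.
\end{description}
The same three statements hold for one of the polynomial families of Theorem
\ref{poly}, which have $23$ state variables.
\end{theorem}

\begin{proof}
The integrands in question form a closed subset of the Polish space
$C^\infty(\R^{2n+1})$, and $\Sol$ is $\PP$ by Proposition \ref{three}. Let
$B\subseteq\cC$ be $\PP$, and write it in the form (\ref{forall}) with
$X'=\R^n$. For the function $F$ of Theorem \ref{smooth}, the map
$a\mapsto F(a,\cdot)$ is continuous. By (\ref{Ea}), the preimage of $\Sol$ under
it is $B$. This proves (a).

By (a) and {\bf (D6)}, $\Sol$ is not $\SG$, which is (b). By Proposition
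\ref{three}(c), the problems that have a Borel selection on $Z$ form a $\SG$
subset of $\Sol$. This subset must be proper, which is (c).

For the polynomial case, apply Theorem \ref{poly} to a $\PP$-complete set
$B\subseteq[0,1]$. Then $\Sol=B$, and (b) and (c) follow as before.
\end{proof}

\noindent{\bf Remark 4.2.}\quad Borel sets with full projection and no Borel
selection are classical, and are familiar in discrete dynamic programming
\cite{B}. Part (c) shows that this obstruction occurs for $\dot x=u$ with a
smooth integrand and a smooth value function. By Theorem \ref{one}, $n=2$ is the
least dimension in which it can occur.

\section{The conclusions}

With two or more state variables, {\bf Hypothesis 1} remains false under every
change of the concept of solution that fits Definition \ref{crit}. Auxiliary
functions and uniqueness conditions for the maximum principle do not help. This
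holds for $C^\infty$ data from $n=2$ on, and for polynomial data with $n=23$.

With one state variable and assumption {\bf (H)}, optimal controls can be chosen
in a Borel way wherever they exist, and this gives an exact criterion. That
criterion asks for a family of open-loop controls. We do not claim that it
reduces to a pointwise condition on the value function, or that the selection
can be made in feedback form. We also do not know the least dimension for which
Theorem \ref{main} holds with polynomial data.

\end{document}
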